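\documentclass[envcountsect,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\setC}{{\mathcal C}}
\newcommand{\setE}{{\mathcal E}}
\newcommand{\setX}{{\mathcal X}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{assumption}{Assumption}

\title{Global Dynamics of Community Structures and the Extent of Social Exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Global Dynamics and the Extent of Social Exclusion}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Li, Carrington and Marbach found, in a game-theoretic model of information
communities, that local stability favors Nash equilibria with excluded agents.
We give a global and quantitative version of their result. We keep their
uniform population on a circle of length $2L$ and their constant production
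ability. We allow a general decreasing interest function, unequal interval
communities, motion of all boundaries, and dissolution of communities that
become empty. Let $r<L$ be the distance at which content stops being worth its
cost. From almost every admissible initial structure, the dynamics converge to
a Nash equilibrium, which excludes some consumers whenever $L/r$ is not an
integer. We then add Brownian shocks of any strength $\sigma>0$ to the producer
boundaries. For regular initial structures, which include all the equilibria of
Li et al., the expected fraction of consumers who belong to a community at time
$t\geq1$ is $2r/(\sigma\sqrt{\pi t})+O(t^{-3/5}+1/L)$, uniformly in $L$. Almost
surely a single community remains, and the excluded fraction tends to $1-r/L$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An agent in a social network is excluded if no community offers it content that
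is worth consuming. Li, Carrington and Marbach~\cite{lcm} argued that exclusion
can be a structural property of the network. They considered equilibria made of
identical communities on a circle, and perturbed the boundary between two of
them. They showed that the equilibria with excluded agents are neutral-stable,
and that those without are unstable, apart from a borderline case that they
left open.

This local result leaves two questions unanswered: a) where does the network go
after it leaves an unstable equilibrium, and b) how many agents end up
excluded? Instability alone does not rule out a cycle, or a move to another
structure that includes everybody. Moreover, the neutral-stable equilibria
of~\cite{lcm} can exclude an arbitrarily small fraction of the population.

We study both questions. As in~\cite{lcm}, the population is uniform on a
circle, communities are intervals, and a producer is equally able on all
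topics. We replace the linear interest function by a general decreasing one,
let all boundaries move, and dissolve communities that become empty.

For the first question, we show that almost every trajectory converges to a
Nash equilibrium in which every community has the same explicit width. This
equilibrium excludes some consumers unless the communities happen to tile the
circle exactly. We also determine all stable interval structures, which settles
the borderline case.

For the second question, we let the producer boundaries be perturbed by small
shocks that never stop. Under a regularity condition on the initial structure,
the included fraction of a large population then decays like $t^{-1/2}$. We
find the exact constant, with an error bound that does not depend on the size
of the network. In particular, a large network that starts by including
everybody ends by excluding nearly everybody.

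Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:background} recalls the model. Section~\ref{sec:model} defines
the dynamics, and Section~\ref{sec:results} states the results. The proofs are
in the appendices.

\section{Related Work}\label{sec:related}

The community model is due to Marbach~\cite{marbach}. Carrington and
Marbach~\cite{cm} found equilibria with excluded agents in it. The closest work
to ours is the stability analysis in~\cite{lcm}, from which we take the
equations for the boundaries. That paper asks whether its results hold for more
general interest and ability functions. We treat general interest functions,
but not general ability functions. Marginalization also arises in the club
model of Ding, Dziubi\'nski and Goyal~\cite{ddg}, and the feedback between
producers and consumers is familiar from two-sided markets~\cite{armstrong}.

Our analysis without shocks uses three standard ideas. Total utility acts as a
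potential, as in~\cite{sandholm}. An inequality of \L{}ojasiewicz type, which
we prove directly, bounds the length of trajectories (see~\cite{ama}). The
center-stable manifold theorem shows that saddles attract only a null set, as
in Lee et al.~\cite{lee}. We adapt this last argument to dynamics that are not
smooth and whose dimension drops over time.

Our analysis with shocks is related to coalescing Brownian
motions~\cite{arratia}. The two series in Proposition~\ref{prop:noise} are
known for that process on a circle. The first is the mean number of particles,
found by Donnelly et al.~\cite[Corollary~9.3]{defkz}. The second is the law of
the time of complete coalescence, given by Zhou~\cite[Eq.~(3.9)]{zhou}. If the
network starts at a neutral-stable equilibrium, then the producer boundaries
are exactly coalescing Brownian motions, and our result essentially reduces to
these computations. In general, however, the boundaries interact through the
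consumers, and communities can absorb one another. Our contribution is to show,
uniformly in the size of the network, that these effects change only the error
term. To do so we compare an energy, its dissipation and a length scale, in the
spirit of the coarsening bounds of Kohn and Otto~\cite{ko}. A deterministic
coarsening model with vanishing particles is studied in~\cite{hnv}.

\section{Background}\label{sec:background}

In this section we recall the model of~\cite{cm,lcm} and describe the community
structures that we consider.

\subsection{Community $C=(C_d,C_s)$ and Nash Equilibrium}

Topics are points of a circle of length $S=2L$, with distance $d$. Consumers
and producers are each spread over the circle with density one. Consumer $y$
has interest $f(d(x,y))$ in topic $x$, and producer $z$ has ability $g(d(x,z))$
on that topic. Consuming an item costs $c>0$. Consumers have a budget $E_p>0$
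and producers have a budget $E_q>0$.

A community consists of a set $C_d$ of consumers and a set $C_s$ of producers.
Let $x(z)$ be the topic chosen by producer $z$. A consumer $y$ and a producer
$z$ who spend their whole budgets in the community obtain
\begin{align*}
U^{(d)}_C(y)&=E_pE_q\int_{C_s}\big[g(d(x(z),z))f(d(x(z),y))-c\big]\,dz,\\
U^{(s)}_C(z)&=E_pE_q\int_{C_d}\big[g(d(x(z),z))f(d(x(z),y))-c\big]\,dy .
\end{align*}
Utilities are linear in the way a budget is divided, and joining no community
gives utility zero. In a Nash equilibrium no agent gains by changing its
allocation or its topic. A consumer who belongs to no community is
\emph{excluded}.

\subsection{Community Structure $\setC(L_C,l_d)$}

Let $L_C=L/N$ with $N\geq2$, and let $0<l_d\leq L_C$. The structure
$\setC(L_C,l_d)$ has $N$ equally spaced communities. Each consists of a
producer interval of length $2L_C$ and a concentric consumer interval of length
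$2l_d$.

The papers~\cite{cm,lcm} take $g\equiv g_0$ and $f(x)=\max\{0,f_0-ax\}$. Put
$r=f_0/a-c/(ag_0)>0$. By~\cite{cm}, the structure $\setC(L_C,l_d)$ is a Nash
equilibrium exactly when $l_d=L_C\leq r$ or $l_d=r<L_C$. By~\cite{lcm}, it is
neither stable nor neutral-stable if $l_d=L_C<r$, and it is neutral-stable if
$l_d=r<L_C$. In that analysis only the boundaries between two adjacent
communities move.

\subsection{Interval Structures}

We make the following weaker assumption on $f$.

\begin{assumption}\label{ass}
We have $g\equiv g_0\in(0,1]$. The function $f:[0,\infty)\to[0,1]$ is
non-increasing and Lipschitz. There is an $r\in(0,L)$ with $g_0f(r)=c$, and $f$
is continuously differentiable with $f'<0$ on an open set containing $(0,r]$.
\end{assumption}

Linear, exponential and Gaussian interest functions are examples. The condition
$r<L$ says that one community cannot serve the whole circle. Define
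\[
h(x)=E_pE_q\big[g_0f(|x|)-c\big],\qquad V(l)=2\int_0^l h(x)\,dx .
\]
The function $V$ is concave on $[0,\infty)$ and strictly increasing on $[0,r]$,
and it has its unique maximum at $r$. Let $R>r$ be the largest $l\leq L$ with
$V(l)\geq0$.

An \emph{interval structure} with $n\geq1$ communities is given by real numbers
\[
x_{i-1}\leq x_i,\qquad a_i\leq b_i\leq a_{i+1},\qquad i\in\mathbb Z,
\]
each of which increases by $S$ when $i$ increases by $n$. Community $i$ has
producers $[x_{i-1},x_i)$ and consumers $[a_i,b_i)$, taken modulo $S$. Sums
over $i$ run over one period. We write
\[
s_i=x_i-x_{i-1},\quad l_i=\frac{b_i-a_i}2,\quad m_i=\frac{a_i+b_i}2,\quad
\gamma_i=a_{i+1}-b_i ,
\]
and call $(s,l,\gamma)$ the \emph{shape} of the structure. The producers of
community $i$ choose the topic $m_i$, which is optimal (Lemma~\ref{lem:util}).
This gives
\[
U^{(d)}_i(y)=s_i\,h(d(y,m_i)),\qquad U_i^{(s)}=V(l_i).
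\]

A structure is \emph{admissible} if $s_i>0$ and $0<l_i\leq R$ for all $i$. This
means that no community is empty and no producer has negative utility. It is
\emph{covering} if all $\gamma_i=0$, and \emph{separated} if all $l_i=r$. The
fraction of consumers who are included is
\[
\phi=\frac1L\sum_i l_i .
\]

\section{Perturbation Model and Neutral-Stable Nash Equilibria}\label{sec:model}

Following~\cite{lcm}, a border agent compares its own community with the better
of the adjacent community and the outside option. The boundary moves at a rate
equal to the difference in utility. We measure the distance to an adjacent
community across the gap that separates the two. With $y^+=\max\{y,0\}$, let
\begin{gather*}
u_i=s_ih(l_i),\qquad v_i=s_ih(l_i+\gamma_i)^+,\qquad
w_i=s_{i+1}h(l_{i+1}+\gamma_i)^+,\\
\mu_i=V(l_i)-V(l_{i+1}).
\end{gather*}
Thus $u_i$ is the utility of the border consumers of community $i$, and $v_i$
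and $w_i$ are the offers made across the gap $\gamma_i$. The dynamics are
\begin{equation}\label{eq:dyn}
\dot b_i=u_i-w_i,\qquad \dot a_{i+1}=v_i-u_{i+1},\qquad
dx_i=\mu_i\,dt+\sigma\,dB_i .
\end{equation}
Here $\sigma\geq0$, and the $n$ producer boundaries carry independent standard
Brownian motions $B_i$. For $\sigma=0$, this is the rule of~\cite{lcm} applied
at every boundary. For $\sigma>0$, border producers also change sides for
random reasons.

A global analysis needs a rule for empty communities, which~\cite{lcm} does not
specify. If $n\geq2$, we \emph{dissolve} community $i$ in two cases.
\begin{enumerate}
\item[(i)] It has no producers, i.e.\ $s_i=0$. Its consumers become
unaffiliated, and its two producer boundaries become one.
\item[(ii)] It has $s_i>0$ and $l_i=0$, and a neighbor $j=i\pm1$ makes at least
as good an offer at the point $m_i$, i.e.\ $s_jh(m_i-m_j)\geq s_ih(0)$. Its
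producers then join community $j$.
\end{enumerate}
Dissolutions are carried out one at a time, with ties broken in a fixed order.
Note that in case (ii) we have
\begin{equation}\label{eq:absorb}
s_j\geq s_i\qquad\mbox{and}\qquad |m_i-m_j|<r .
\end{equation}
The process is defined for all $t\geq0$ (Lemma~\ref{lem:inv}). We write $n(t)$
for the number of communities, and $N=n(0)$.

\begin{definition}\label{def:stable}
Let $\sigma=0$. An admissible structure is \emph{Lyapunov stable} if for every
$\epsilon>0$ there is a $\delta>0$ with the following property. After any
admissible perturbation that moves each boundary by at most $\delta$, no
community is ever dissolved, and all boundaries stay within $\epsilon$ of their
original positions. The structure is \emph{neutral-stable} if in addition, for
small $\delta$, these trajectories converge to Nash equilibria in which all
communities give producers the same positive utility.
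\end{definition}

Unlike~\cite{lcm}, we do not ask the consumer boundaries to return to their
original positions. When both ends of a consumer interval are free, translating
it can lead to another equilibrium. Remark~\ref{rem:pinned} treats the setting
of~\cite{lcm}.

For $\sigma>0$ we want bounds that do not depend on $L$, and we need a
condition on the initial structure. Let $o_i=(x_{i-1}+x_i)/2-m_i$ be the offset
between the producers and the consumers of community $i$, and let
\[
Z=\sum_i\big(s_i^2+8o_i^2\big).
\]

\begin{definition}\label{def:regular}
An admissible structure with $N$ communities is \emph{$A$-regular} if
$N\leq AS$, $Z\leq AS$, and $l_i\leq r$ for all $i$.
\end{definition}

Every structure $\setC(L_C,l_d)$ with $l_d\leq r$ is $A$-regular with
$A=\max\{2L_C,1/(2L_C)\}$, whatever the value of $L$. This covers all the
equilibria of~\cite{cm,lcm}.

\section{Results}\label{sec:results}

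Our first result gives the long-run behavior without shocks. Null sets refer to
Lebesgue measure on the shapes.

\begin{proposition}\label{prop:global}
Let Assumption~\ref{ass} hold and let $\sigma=0$. Start from an admissible
structure with $N$ communities, and let $n$ be the final number of communities.
\begin{enumerate}
\item[a)] If $n\leq L/r$, then all boundaries converge. The limit is a
separated Nash equilibrium, and $\phi(t)\to nr/L$.
\item[b)] If $n>L/r$, then the shape converges to that of $\setC(L/n,L/n)$.
\item[c)] Case b) occurs only for a null set of initial structures. If $N>L/r$,
it also occurs only for a null set within the covering structures that have all
$l_i\leq r$.
\end{enumerate}
\end{proposition}

Hence, if $L/r$ is not an integer, almost every initial structure leads to an
equilibrium with excluded consumers. By the last statement, this remains true
for initial structures in which every consumer is included and has non-negative
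utility. The next result identifies the stable structures.

\begin{proposition}\label{prop:local}
Let Assumption~\ref{ass} hold and let $\sigma=0$. Every separated admissible
structure is a neutral-stable Nash equilibrium. No other admissible structure
is Lyapunov stable.
\end{proposition}

In particular, $\setC(L_C,L_C)$ is unstable for $L_C<r$, and $\setC(L_C,r)$ is
neutral-stable for $L_C\geq r$. So the borderline equilibrium $\setC(r,r)$ is
neutral-stable although it excludes nobody. Propositions~\ref{prop:global}
and~\ref{prop:local} are proved in Appendix~\ref{app:global}.

Our main quantitative result concerns persistent shocks. Let
$T=\inf\{t:n(t)=1\}$.

\begin{proposition}\label{prop:noise}
Let Assumption~\ref{ass} hold, let $\sigma>0$, and let the initial structure be
$A$-regular. There is a constant $K$, which depends only on $h$, $\sigma$ and
$A$, such that for all $t\geq1$,
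\begin{align}
\Big|\,\Ex\,\phi(t)-\frac rL\sum_{k\in\mathbb Z}
e^{-\pi^2k^2\sigma^2t/(4L^2)}\Big|&\leq K\,t^{-3/5},\label{eq:main1}\\
\Big|\,\Pb(T\leq t)-\sum_{k\in\mathbb Z}(-1)^k
e^{-\pi^2k^2\sigma^2t/(4L^2)}\Big|&\leq K L\,t^{-3/5}.\label{eq:main2}
\end{align}
In particular,
\begin{equation}\label{eq:main3}
\Big|\,\Ex\,\phi(t)-\frac{2r}{\sigma\sqrt{\pi t}}\Big|
\leq K\,t^{-3/5}+\frac rL .
\end{equation}
Almost surely, $T$ is finite and $\phi(t)\to r/L$.
\end{proposition}

The proof is in Appendices~\ref{app:est} and~\ref{app:noise}. The leading term
in Eq.~\eqref{eq:main3} does not depend on the initial structure, and it
depends on $f$ only through $r$. For any $\epsilon>0$ and all large $L$, the
expected excluded fraction exceeds $1-\epsilon$ after a time that does not
depend on $L$. By Eq.~\eqref{eq:main2}, $T/L^2$ converges in distribution as
$L\to\infty$ with $h$, $\sigma$ and $A$ fixed.

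\section{Conclusions}\label{sec:conclusion}

In this model, the link between stability and exclusion found in~\cite{lcm}
holds globally. Under persistent shocks to the producer boundaries, exclusion
eventually reaches all but a fraction $r/L$ of the consumers. Total utility
gives no warning of this, since its expectation never decreases
(Lemma~\ref{lem:energy}). The same amount of content is simply directed at
fewer and fewer consumers.

Our results have three main restrictions. First, the ability $g$ is constant
and the population is uniform. Producers who are tied to their own topics would
resist the shocks, and we make no claim for that case. Second, the persistent
shocks act only on producers. Shocks to consumers may change the constant in
Eq.~\eqref{eq:main3}. Third, for $\sigma=0$ we do not prove a lower bound on
the excluded fraction that is uniform in $L$. It would be interesting to know
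whether one random perturbation of a covering equilibrium already leads to such
a bound.

\appendix

\section{Properties of the Utilities}\label{app:util}

Assumption~\ref{ass} is in force in all the appendices. In this appendix we
consider interval structures with $s_i\geq0$ and $0\leq l_i\leq R$. Let
$W(l)=V(r)-V(l)$.

\begin{lemma}\label{lem:util}
The topic $m_i$ is optimal for a producer in community $i$, and every separated
structure is a Nash equilibrium. There is a $\kappa>0$ such that for
$0\leq l\leq R$,
\begin{equation}\label{eq:W}
|h(l)|\geq\kappa|l-r|,\qquad \kappa(l-r)^2\leq W(l)\leq2|h(l)|\,|l-r| .
\end{equation}
On the range $0\leq l\leq r$, the constant $\kappa$ can be chosen to depend
only on $h$.
\end{lemma}

\begin{proof}
Since $f$ is non-increasing, the integral of $f(d(x,\cdot))$ over a set of
length $2l_i$ is largest when the set is the arc centered at $x$. So $m_i$ is
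optimal.

In a separated structure, every community offers producers $V(r)>0$. It offers
a non-negative utility to its own consumers and a non-positive utility to all
others. Hence no agent gains by deviating.

The first inequality in Eq.~\eqref{eq:W} follows from $h(r)=0$, $h'(r)<0$ and
the monotonicity of $h$ on $[0,\infty)$. The other two follow from
$W(l)=2\int_l^rh$. \qed
\end{proof}

Define
\begin{gather*}
J_i=u_i(u_i-w_i)+u_{i+1}(u_{i+1}-v_i),\\
I=\sum_i(\mu_i^2+J_i),\qquad D=\sum_is_iW(l_i).
\end{gather*}
The total utility of the producers, and also that of the consumers, is
$SV(r)-D$. We will see that $I$ is the rate at which $D$ decreases. The next
lemma shows that $I$ controls the speed of every boundary.

\begin{lemma}\label{lem:J}
The following is true for each $i$.
\begin{enumerate}
\item[a)] Each of $(u_i-u_{i+1})^2$, $(u_i-w_i)^2$ and $(u_{i+1}-v_i)^2$ is at
most $2J_i$.
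\item[b)] If $\min\{u_i,u_{i+1}\}\leq0$ or $m_{i+1}-m_i\geq2r$, then
$J_i\geq u_i^2+u_{i+1}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u,\tilde u,v,w,J$ for $u_i,u_{i+1},v_i,w_i,J_i$. We have
$0\leq v\leq u^+$, $0\leq w\leq\tilde u^+$ and
$J=u^2+\tilde u^2-uw-\tilde uv$.

If $u\leq0$, then $v=0$ and $J\geq u^2+\tilde u^2$. Part a) follows because
each of the three differences is at most $|u|+|\tilde u|$ in absolute value.
The case $\tilde u\leq0$ is symmetric.

Now let $u,\tilde u>0$, so that $l_i,l_{i+1}<r$. If
$m_{i+1}-m_i=l_i+\gamma_i+l_{i+1}\geq2r$, then $v=w=0$, which gives b). For a),
note that
\[
J=(u-\tilde u)^2+u(\tilde u-w)+\tilde u(u-v)
\]
is a sum of non-negative terms. With $p=\tilde u-w\in[0,\tilde u]$, we obtain
\[
(u-w)^2=(u-\tilde u)^2+2up-p(2\tilde u-p)\leq2J .
\]
The bound on $(\tilde u-v)^2$ is symmetric. \qed
\end{proof}

\section{Properties of the Dynamics}\label{app:dyn}

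By Eq.~\eqref{eq:dyn}, the shape evolves autonomously, with
\begin{equation}\label{eq:shape}
\dot l_i=u_i-\tfrac12(v_{i-1}+w_i),\qquad
\dot\gamma_i=v_i+w_i-u_i-u_{i+1}.
\end{equation}
For $n=1$ we have $s_1=S$ and $v_1=w_1=0$, so that $\dot l_1=Sh(l_1)$.

\begin{lemma}\label{lem:inv}
Start from a structure with $s_i\geq0$ and $0\leq l_i\leq R$, and carry out any
dissolutions that apply at time $0$. The process is defined for all $t\geq0$,
and it satisfies $s_i\geq0$, $\gamma_i\geq0$ and
$0\leq l_i\leq\max\{r,l_i(0)\}$. If $\gamma_i=0$ and $l_i,l_{i+1}\leq r$ at
some time, then this remains true until the next dissolution.
\end{lemma}

\begin{proof}
The drift in Eq.~\eqref{eq:dyn} is locally Lipschitz and the noise is additive,
so there is a unique local solution. Rule (i) keeps $s_i\geq0$. If $l_i=0$ and
neither rule applies, then $v_{i-1},w_i<u_i$, so $\dot l_i>0$. If $l_i\geq r$,
then $\dot l_i\leq u_i\leq0$.

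Since $h$ is Lipschitz, $\dot\gamma_i\geq-K|\gamma_i|$ for some constant $K$.
So $\gamma_i$ cannot become negative. If $l_i,l_{i+1}\leq r$, then
$v_i\leq u_i$ and $w_i\leq u_{i+1}$, so $\dot\gamma_i\leq0$.

Dissolutions preserve the stated bounds, and there are at most $N-1$ of them.
The shape stays in a compact set, so the drift is bounded and the solution is
global. \qed
\end{proof}

\begin{lemma}\label{lem:energy}
The quantity $D$ does not increase at a dissolution. Between dissolutions,
\[
dD=-I\,dt-\sigma\sum_i\mu_i\,dB_i
\qquad\mbox{and}\qquad
\sum_i(\mu_i^2+\dot a_i^2+\dot b_i^2)\leq4I .
\]
\end{lemma}

\begin{proof}
Rule (i) leaves $D$ unchanged, and rule (ii) changes it by $-s_iV(l_j)\leq0$.
Between dissolutions, we use $W'=-2h$ and summation by parts to obtain
\[
dD=\sum_iW(l_i)\,ds_i-\sum_iu_i(\dot b_i-\dot a_i)\,dt
=-\sum_i\mu_i\,dx_i-\sum_iJ_i\,dt .
\]
The bound on the speeds follows from Lemma~\ref{lem:J}a). \qed
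\end{proof}

\section{Sufficient Condition for Convergence}\label{app:conv}

The next result shows that trajectories have finite length when the circle has
room for all communities.

\begin{lemma}\label{lem:length}
Let $\sigma=0$, and start with $n\leq L/r$ communities. Up to the first
dissolution, each boundary travels a distance of at most $KD(0)^{1/3}$, where
$K$ depends only on $h$, $L$ and $n$. If no dissolution occurs, then the
boundaries converge to a separated structure.
\end{lemma}

\begin{proof}
Since $\sum_i(m_{i+1}-m_i)=2L\geq2nr$, Lemma~\ref{lem:J}b) applies to at least
one index. Together with Lemma~\ref{lem:J}a), this gives $|u_i|\leq K\sqrt I$
for all $i$.

Choose $j$ with $s_j\geq S/n$. Then $|h(l_j)|\leq K\sqrt I$, and
$W(l_j)\leq K\sqrt I$ by Eq.~\eqref{eq:W}. Since
$|W(l_i)-W(l_{i+1})|=|\mu_i|\leq\sqrt I$, we get $W(l_i)\leq K\sqrt I$ for all
$i$. Using Eq.~\eqref{eq:W} again, we obtain
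\begin{equation}\label{eq:loj}
|l_i-r|\leq KI^{1/4},\qquad D\leq2\sum_i|u_i|\,|l_i-r|\leq KI^{3/4}.
\end{equation}
While $D>0$, it follows that
\[
-\frac{d}{dt}D^{1/3}=\frac{I}{3D^{2/3}}\geq\frac{\sqrt I}K .
\]
If $D$ reaches zero, then $D$ and $I$ vanish from then on. Hence
$\int\sqrt I\,dt\leq KD(0)^{1/3}$, and Lemma~\ref{lem:energy} bounds the
distance traveled.

If no dissolution occurs, the boundaries therefore converge. The limit has
$I=0$, and it is separated by Eq.~\eqref{eq:loj}. \qed
\end{proof}

\section{Proof of Propositions~\ref{prop:global} and~\ref{prop:local}}
\label{app:global}

In this appendix $\sigma=0$. Let $\xi_n$ be the shape with $s_i=S/n$, $l_i=L/n$
and $\gamma_i=0$ for all $i$.

\begin{lemma}\label{lem:crowded}
If $n>L/r$ and no dissolution occurs, then the shape converges to $\xi_n$.
\end{lemma}

\begin{proof}
The function $t\mapsto I(t)$ is non-negative and Lipschitz, and it is
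integrable by Lemma~\ref{lem:energy}. So $I(t)\to0$. By compactness, it
suffices to show that a shape with $I=0$ equals $\xi_n$. In such a shape all
$V(l_i)$ are equal, and all $u_i$ have a common value $u$ by
Lemma~\ref{lem:J}a).

Suppose that $u\leq0$. Then $u=0$ by Lemma~\ref{lem:J}b), so a community with
$s_j>0$ has $l_j=r$. Since $r$ is the unique maximizer of $V$, all $l_i$ equal
$r$. This contradicts $\sum_il_i\leq L<nr$.

Hence $u>0$ and all $l_i<r$. As $V$ is injective on $[0,r]$, the $l_i$ are
equal, and then so are the $s_i$. Finally, $0=J_i=u(2u-v_i-w_i)$ gives $v_i=u$.
This forces $\gamma_i=0$, because $h$ is strictly decreasing on $[0,r]$. \qed
\end{proof}

For $G\subseteq\{1,\dots,n\}$, let $\setE(n,G)$ be the affine space of vectors
$(s,l,\gamma)$ with
\[
\sum_is_i=S,\qquad\sum_i(2l_i+\gamma_i)=S,\qquad\gamma_i=0\ \mbox{ for }i\in G .
\]
Let $\setX(n,G)$ be the set of shapes in $\setE(n,G)$ that have all
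$l_i\leq R$, and $l_i,l_{i+1}\leq r$ for $i\in G$. We call a shape
\emph{exceptional} if its trajectory ends with more than $L/r$ communities.

We use the following consequence of the center-stable manifold
theorem~\cite[Theorem~III.7]{shub}. Suppose that a $C^1$ local diffeomorphism
of a Euclidean space has a fixed point at which its derivative has an
eigenvalue of modulus greater than one. Then the points whose forward iterates
all stay in a sufficiently small neighborhood of the fixed point lie in a $C^1$
submanifold of positive codimension.

\begin{lemma}\label{lem:null}
The exceptional shapes in $\setX(n,G)$ form a null set in $\setE(n,G)$.
\end{lemma}

\begin{proof}
We use induction on $n$. There are no exceptional shapes if $n\leq L/r$, so let
$n>L/r$. In particular $n\geq2$.

By Lemma~\ref{lem:inv}, a trajectory stays in $\setX(n,G)$ until its first
dissolution. On this set the vector field is Lipschitz and parallel to
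$\setE(n,G)$. Extend it to a globally Lipschitz vector field on $\setE(n,G)$,
with flow $\Phi_t$. The map $(t,\xi)\mapsto\Phi_t(\xi)$ is locally Lipschitz.

\emph{Trajectories without a dissolution.} These converge to $\xi_n$ by
Lemma~\ref{lem:crowded}. Since $0<L/n<r$, the positive parts in $v_i$ and $w_i$
are inactive near $\xi_n$. So Eq.~\eqref{eq:dyn} defines a $C^1$ vector field
on a full neighborhood of $\xi_n$ in $\setE(n,G)$, which vanishes at $\xi_n$.
On the invariant subspace $\gamma=0$ it reads
\[
\dot s=\Lambda V(l),\qquad\dot l=\tfrac12\Lambda u,\qquad\mbox{where }
(\Lambda y)_i=2y_i-y_{i-1}-y_{i+1}.
\]
Take an eigenvector of $\Lambda$ with eigenvalue $\lambda>0$. Its entries sum
to zero. On perturbations of $s$ and $l$ along this vector, the linearization
at $\xi_n$ is
\begin{equation}\label{eq:lin}
\lambda\begin{pmatrix}0&\ 2h(L/n)\\[2pt]
\frac12h(L/n)&\ \frac Lnh'(L/n)\end{pmatrix}.
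\end{equation}
The determinant is negative, so there is a positive eigenvalue. The theorem
above, applied to the time-one map, gives a null set $\mathcal W$ that contains
each such trajectory at some integer time. The initial shapes therefore lie in
the null set $\bigcup_{k\geq0}\Phi_{-k}(\mathcal W)$.

\emph{Trajectories with a dissolution.} Suppose that community $i$ is dissolved
first. This happens on a hyperplane $H$ of $\setE(n,G)$, namely $\{s_i=0\}$
under rule (i) and $\{l_i=0\}$ under rule (ii). The dissolution adds $s_i$ to a
neighbor and creates the gap $\gamma_{i-1}+2l_i+\gamma_i$. This is an affine
map $\pi:H\to\setE(n-1,G')$. Here $G'$ contains the new gap exactly when rule
(ii) is used and both old gaps are in $G$, and it agrees with $G$ elsewhere.
The map $\pi$ sends $H\cap\setX(n,G)$ into $\setX(n-1,G')$.

The map $\pi$ is onto. To find a preimage, insert a community with $s_i=0$.
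Under rule (i), assign the new gap to $2l_i$. Under rule (ii), assign it to an
old gap that is not in $G$; if both are in $G$, there is nothing to assign.

By induction, the preimage $H'$ under $\pi$ of the exceptional shapes in
$\setX(n-1,G')$ is therefore null in $H$. An exceptional initial shape with
this first dissolution lies in the image of $\mathbb R\times H'$ under
$(t,\xi)\mapsto\Phi_{-t}(\xi)$. This is a locally Lipschitz map between the
spaces $\mathbb R\times H$ and $\setE(n,G)$, which have the same dimension. So
the image is null. There are finitely many choices of $i$, of the rule and of
the neighbor, and the lemma follows. \qed
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:global}.}
Restart the process after the last dissolution. Part a) follows from
Lemmas~\ref{lem:length} and~\ref{lem:util}, and part b) from
Lemma~\ref{lem:crowded}. Part c) is Lemma~\ref{lem:null} with $G=\emptyset$ and
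with $G=\{1,\dots,N\}$. \qed

\paragraph{Proof of Proposition~\ref{prop:local}.}
A separated structure has $n\leq L/r$ and $D=0$. After a perturbation of size
$\delta$, we have $D(0)\leq K\delta^2$. By Lemma~\ref{lem:length}, each
boundary moves by at most $K\delta^{2/3}$ up to the first dissolution. For
small $\delta$, all $s_i$ and $l_i$ thus stay bounded away from zero. So no
dissolution occurs, and the trajectory converges to a nearby separated
structure. This proves neutral stability.

Conversely, consider a Lyapunov stable structure with $n$ communities. Every
neighborhood of it contains a set of admissible shapes of positive measure. So
Lemma~\ref{lem:null} rules out $n>L/r$. Stability also implies that the
unperturbed trajectory is constant. By Lemma~\ref{lem:length}, the structure is
separated. \qed

\begin{remark}\label{rem:pinned}
In the setting of~\cite{lcm}, only $b_1$, $a_2$ and $x_1$ move, and $\sigma=0$.
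Lemma~\ref{lem:energy} then holds for these two communities with
$I=\mu_1^2+J_1$. If $l_d=r\leq L_C$, then
$2l_1+\gamma_1+2l_2=2L_C+2r\geq4r$, so $m_2-m_1\geq2r$ at all times. The proof
of Lemma~\ref{lem:length} applies, and after a small perturbation
$l_1,l_2\to r$. The consumer boundaries therefore return to their original
positions, also in the borderline case $L_C=r$. If $l_d=L_C<r$, the
linearization is Eq.~\eqref{eq:lin} with $n=N$ and $\lambda=2$, so the
equilibrium is a saddle. For linear $f$ this is, up to a change of variables,
the system derived in~\cite{lcm}.
\end{remark}

\section{Estimates under Persistent Shocks}\label{app:est}

From now on, $\sigma>0$ and the initial structure is $A$-regular. Thus
$l_i\leq r$ and $u_i\geq0$ at all times. The letter $K$ denotes constants that
depend only on $h$, $\sigma$ and $A$. Paths are taken to be right-continuous.
For fixed $L$ and $N$, the drifts and the jumps are bounded. Hence all
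stochastic integrals below are martingales on bounded time intervals.

For a functional $F$ of the structure, let
$\av F_t=S^{-1}\,\Ex\big[F(t)\mathbf 1_{\{t<T\}}\big]$. Define
\[
\rho(t)=\av n_t,\qquad\Delta(t)=\av D_t,\qquad
\zeta(t)=\sup_{\tau\leq t}S^{-1}\,\Ex\,Z(\tau\wedge T).
\]
The function $\rho$ is non-increasing and at most $A$. By
Lemma~\ref{lem:energy}, $\Delta$ is non-increasing and
\begin{equation}\label{eq:diss}
\int_t^\infty\av I_\tau\,d\tau\leq\Delta(t)\leq V(r).
\end{equation}

The plan is as follows. We show that communities with few producers do not last
long (Lemma~\ref{lem:small}). The other communities can contribute much to $D$
only if $Z$ or $I$ is large (Lemma~\ref{lem:virial}), and $Z$ grows slowly
(Lemma~\ref{lem:Z}). Together these facts imply that $\Delta$ decays faster
than $t^{-1/2}$ (Lemma~\ref{lem:rates}).

For $\ell>0$, let $P_\ell=\sum_ie^{-s_i/\ell}$. At most $eP_\ell$ communities
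have $s_i\leq\ell$.

\begin{lemma}\label{lem:small}
For all $\ell>0$ and $t\geq0$,
\[
\int_t^\infty\av{P_\ell}_\tau\,d\tau\leq K\ell^2\big(\rho(t)+\Delta(t)\big).
\]
\end{lemma}

\begin{proof}
Let $p_i=e^{-s_i/\ell}$ and $F=\sum_i(1-p_i)$, so that $0\leq F\leq n$. The
function $1-e^{-s/\ell}$ is subadditive, so $F$ does not increase at a
dissolution. Before time $T$, each $s_i$ has quadratic variation
$2\sigma^2dt$. By It\^o's formula, the drift of $F$ is
\[
-\frac{\sigma^2}{\ell^2}P_\ell+\frac1\ell\sum_i(p_i-p_{i+1})\mu_i .
\]
Since $(p_i-p_{i+1})^2\leq p_i+p_{i+1}$, this is at most
\[
-\frac{\sigma^2}{\ell^2}P_\ell+\frac{\sqrt{2P_\ell I}}{\ell}
\leq-\frac{\sigma^2}{2\ell^2}P_\ell+\frac I{\sigma^2}.
\]
Integrate from $t$ to $t'\wedge T$ on the event $\{t<T\}$ and take
expectations. Then use Eq.~\eqref{eq:diss} and let $t'\to\infty$. \qed
\end{proof}

\begin{lemma}\label{lem:Z}
For all $t\geq0$,
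\[
\zeta(t)\leq K\Big[1+\int_0^t\rho(\tau)\,d\tau+
\Big(\int_0^t\av I_\tau^{1/2}\,d\tau\Big)^2\Big].
\]
\end{lemma}

\begin{proof}
Rule (i) removes one term of $Z$ and leaves the others unchanged. Consider rule
(ii). By symmetry we may take $j=i+1$. Let $\delta=m_j-m_i$, so that
$o_j=o_i+(s_i+s_j)/2-\delta$. The merged community has size $s_i+s_j$ and
offset $o_j-s_i/2$. We have
\[
(o_j-s_i/2)^2-o_j^2-o_i^2=-(o_i+s_i/2)^2-\tfrac12s_is_j+\delta s_i .
\]
By Eq.~\eqref{eq:absorb}, $Z$ therefore increases by at most
\[
2s_is_j-4s_is_j+8\delta s_i\leq8rs_i-2s_i^2\leq8r^2 .
\]
So all dissolutions together add at most $8r^2AS$ to $Z$.

Between dissolutions and before time $T$, the quadratic variations of $s_i$ and
$o_i$ are $2\sigma^2dt$ and $\sigma^2dt/2$. By Lemma~\ref{lem:energy}, the
squares of their drifts sum to at most $KI$. So the drift of $Z$ is at most
$6\sigma^2n+K\sqrt{ZI}$. Taking expectations and using the Cauchy--Schwarz
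inequality, we obtain
\[
\zeta(t)\leq A+8r^2A+6\sigma^2\int_0^t\rho(\tau)\,d\tau
+K\sqrt{\zeta(t)}\int_0^t\av I_\tau^{1/2}\,d\tau .
\]
As $\zeta(t)$ is finite, the lemma follows. \qed
\end{proof}

Let $Q=\sum_iu_i$ and $M=\sum_i(r-l_i)$.

\begin{lemma}\label{lem:virial}
The following is true.
\begin{enumerate}
\item[a)] For $\ell\geq4r$, we have $Q\leq10\sqrt{ZI}/\ell+K\ell P_\ell$.
\item[b)] We have $D\leq2rQ$ and $M\leq K(Q+P_1)$.
\item[c)] The process $M$ is non-increasing, and it drops by $r$ each time rule
(ii) is used.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $z_i=x_i-m_i=o_i+s_i/2$ and $\delta_i=m_i-m_{i-1}$, so that
$s_i=z_i-z_{i-1}+\delta_i$. In the Euclidean norm we have
$\|s\|,\|z\|\leq\sqrt Z$, and hence $\|\delta\|\leq3\sqrt Z$. Summation by
parts gives
\[
\sum_iu_is_i=\sum_iz_i(u_i-u_{i+1})+\sum_{i:\,\delta_i\geq2r}u_i\delta_i
+\sum_{i:\,\delta_i<2r}u_i\delta_i .
\]
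The first sum on the right is at most $\sqrt{2ZI}$ by Lemma~\ref{lem:J}a). The
second is at most $3\sqrt{ZI}$ by Lemma~\ref{lem:J}b). The third is at most
$2rQ$. Moreover, $u_i\leq h(0)\ell$ when $s_i\leq\ell$. Therefore
\[
\ell Q\leq\sum_iu_is_i+\ell\sum_{i:\,s_i\leq\ell}u_i
\leq5\sqrt{ZI}+2rQ+e\,h(0)\ell^2P_\ell .
\]
Part a) follows because $2r\leq\ell/2$.

b) By Eq.~\eqref{eq:W}, $s_iW(l_i)\leq2ru_i$. If $s_i\geq1$, then
$r-l_i\leq u_i/\kappa$. If $s_i<1$, then $r-l_i\leq re^{1-s_i}$.

c) Between dissolutions, $2\dot M=\sum_i\dot\gamma_i\leq0$ by
Eq.~\eqref{eq:shape}. A dissolution removes the term $r-l_i\geq0$, which equals
$r$ under rule (ii). \qed
\end{proof}

\begin{lemma}\label{lem:rates}
For $t\geq1$,
\[
\rho(t)\leq Kt^{-1/2},\quad\zeta(t)\leq Kt^{1/2},\quad
\Delta(t)\leq Kt^{-9/10},\quad\av M_t\leq Kt^{-9/10}.
\]
\end{lemma}

\begin{proof}
We use the following fact twice. Let $y$ be non-increasing with
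$0\leq y\leq K$, and let $0<\alpha\leq1$. Suppose that
$y(2t)\leq y(t)/4+Kt^{-\alpha}$ for all $t\geq t_1$, where $t_1\geq1$. Then
$y(t)\leq K't^{-\alpha}$ for $t\geq1$, with $K'$ depending only on $K$ and
$t_1$. Indeed, $(2t)^\alpha y(2t)\leq\frac12t^\alpha y(t)+2K$. So
$t^\alpha y(t)$ is bounded along the times $2^kt_1$, and monotonicity covers
all other times.

Let $y=\rho+\Delta$ and $t\geq1$. Write $\overline F$ for the average of
$\av F_\tau$ over $\tau\in[t,2t]$. Lemma~\ref{lem:small} gives
$\overline{P_\ell}\leq K\ell^2y(t)/t$. Since $1\leq s/\ell+e^{-s/\ell}$, we
have $n\leq S/\ell+P_\ell$. Hence
\begin{equation}\label{eq:rec1}
\rho(2t)\leq\frac1\ell+\frac{K\ell^2y(t)}t,\qquad\ell>0 .
\end{equation}
Lemma~\ref{lem:virial}, Eq.~\eqref{eq:diss} and the Cauchy--Schwarz inequality
give
\begin{equation}\label{eq:rec2}
\frac{\Delta(2t)}{2r}\leq\overline Q\leq
\frac K\ell\sqrt{\frac{\zeta(2t)\Delta(t)}t}+\frac{K\ell^3y(t)}t,
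\qquad\ell\geq4r .
\end{equation}

\emph{Step 1.} Lemma~\ref{lem:Z} and Eq.~\eqref{eq:diss} give the crude bound
$\zeta(2t)\leq Kt$. Let $0<\epsilon<1$. Take $\ell=\epsilon t^{1/2}$ in
Eq.~\eqref{eq:rec1} and $\ell=\epsilon t^{1/3}$ in Eq.~\eqref{eq:rec2}. For
$t\geq(4r/\epsilon)^3$ we obtain
\[
y(2t)\leq K\epsilon^2y(t)+\epsilon^{-1}t^{-1/2}
+K\epsilon^{-1}t^{-1/3}\sqrt{y(t)},
\]
where $K$ does not depend on $\epsilon$. Fix $\epsilon$ so that the first term
is at most $y(t)/8$. The last term is then at most $y(t)/8+Kt^{-2/3}$. The fact
above gives $y(t)\leq Kt^{-1/2}$.

\emph{Step 2.} For $t\geq1$ we now have
\[
\int_t^{2t}\av I_\tau^{1/2}\,d\tau\leq\sqrt{t\Delta(t)}\leq Kt^{1/4}.
\]
The integral over $[0,1]$ is at most $\sqrt{V(r)}$. Summing over dyadic
intervals and using Lemma~\ref{lem:Z}, we obtain $\zeta(t)\leq Kt^{1/2}$.

\emph{Step 3.} Take $\ell=t^{1/5}$ in Eq.~\eqref{eq:rec2}. For $t\geq(4r)^5$,
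Steps 1 and 2 give
\[
\overline Q\leq Kt^{-9/20}\sqrt{\Delta(t)}+Kt^{-9/10}.
\]
Thus $\Delta(2t)\leq\Delta(t)/4+Kt^{-9/10}$, and so
$\Delta(t)\leq Kt^{-9/10}$. Substituting back gives
$\overline Q\leq Kt^{-9/10}$. By Lemma~\ref{lem:virial},
\[
\av M_{2t}\leq\overline M\leq K\big(\overline Q+\overline{P_1}\big)
\leq Kt^{-9/10}.
\]
The remaining bounded range of times is covered by $\av M_t\leq rA$. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

We now compare the sizes $s_i$ with Brownian motions that are absorbed at $0$
and $S$. Let $\chi_0:(0,S)\to[-1,1]$ be continuous, and extend it to an odd,
$2S$-periodic function. Let $\chi(s,\theta)$ be the bounded solution on the
real line of
\[
\partial_\theta\chi=\sigma^2\partial_s^2\chi,\qquad\chi(\cdot,0)=\chi_0 .
\]
By symmetry and the Gaussian formula for $\chi$, we have for $\theta>0$ and
$k=1,2,3$ that
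\begin{equation}\label{eq:heat}
\chi(0,\theta)=\chi(S,\theta)=0,\qquad|\chi|\leq1,\qquad
|\partial_s^k\chi|\leq K\theta^{-k/2}.
\end{equation}

\begin{lemma}\label{lem:compare}
For $t\geq1$,
\[
\Big|\Big\langle\sum_i\chi_0(s_i)\Big\rangle_t-\partial_s\chi(0,t)\Big|
\leq Kt^{-3/5}.
\]
\end{lemma}

\begin{proof}
Both terms on the left are bounded by $K$, so we may assume that $t\geq32$.
Then $t_0=t^{4/5}$ satisfies $t_0\leq t/2$. We may also assume that almost
surely no dissolution occurs at time $t$. This excludes only countably many
$t$, and both terms are right-continuous in $t$. For $t_0\leq\tau<t$, let
\[
\Psi(\tau)=\sum_i\chi\big(s_i(\tau),t-\tau\big).
\]
By Eq.~\eqref{eq:heat}, $\Psi(\tau)=0$ for $\tau\geq T$. By bounded
convergence, $S^{-1}\Ex\Psi(\tau)$ tends to $\av{\sum_i\chi_0(s_i)}_t$ as
$\tau\uparrow t$. We estimate the initial value, the jumps and the drift of
$\Psi$.

\emph{Initial value.} We have $\sum_is_i(t_0)=S$ and
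$\sum_is_i(t_0)^2\leq Z(t_0\wedge T)$, also when $T\leq t_0$. A Taylor
expansion at $s=0$ gives
\[
\big|S^{-1}\Ex\Psi(t_0)-\partial_s\chi(0,t-t_0)\big|
\leq K\zeta(t_0)/t\leq Kt^{-3/5}.
\]
By the heat equation and Eq.~\eqref{eq:heat} with $k=3$,
\[
|\partial_s\chi(0,t-t_0)-\partial_s\chi(0,t)|\leq Kt_0t^{-3/2}=Kt^{-7/10}.
\]

\emph{Jumps.} Rule (i) does not change $\Psi$, and rule (ii) changes it by at
most $3$. By Lemmas~\ref{lem:virial}c) and~\ref{lem:rates}, the jumps after
time $t_0$ change $S^{-1}\Ex\Psi$ by at most
$3\av M_{t_0}/r\leq Kt^{-18/25}$.

\emph{Drift.} Before time $T$, the It\^o correction cancels the time derivative
of $\chi$. The drift of $\Psi$ is therefore
\[
\sum_i\big[\partial_s\chi(s_i,t-\tau)-\partial_s\chi(s_{i+1},t-\tau)\big]\mu_i .
\]
Its absolute value is at most $K\sqrt{nI/(t-\tau)}$. Since $|\mu_i|\leq V(r)$,
it is also at most $Kn/\sqrt{t-\tau}$. By the second bound, the interval
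$[t-1/t,t]$ contributes at most $K\rho(t/2)t^{-1/2}\leq K/t$ to
$S^{-1}\Ex\Psi$. By the first bound and Eq.~\eqref{eq:diss}, the interval
$[t_0,t-1/t]$ contributes at most
\[
K\Big(\int_{t_0}^{t-1/t}\frac{\rho(\tau)}{t-\tau}\,d\tau\Big)^{1/2}
\Delta(t_0)^{1/2}
\leq K\big(t^{-1/2}\log t\big)^{1/2}\,t^{-9/25}.
\]
Here we split the integral at $t/2$ and used Lemma~\ref{lem:rates}. The right
side equals $Kt^{-61/100}\sqrt{\log t}$, which is at most a constant times
$t^{-3/5}$.

Adding these estimates proves the lemma. \qed
\end{proof}

We can now prove Proposition~\ref{prop:noise}. Let
$q=e^{-\pi^2\sigma^2t/S^2}$. On $(0,S)$ we have the sine series
\[
1-\frac sS=\sum_{k\geq1}\frac2{k\pi}\sin\frac{k\pi s}S,\qquad
\frac sS=\sum_{k\geq1}\frac{2(-1)^{k+1}}{k\pi}\sin\frac{k\pi s}S .
\]
Running the heat equation for time $t$ multiplies the $k$-th term by $q^{k^2}$.

First take $\chi_0(s)=s/S$. Then $\av{\sum_i\chi_0(s_i)}_t=\Pb(T>t)/S$ and
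\[
\partial_s\chi(0,t)=\frac2S\sum_{k\geq1}(-1)^{k+1}q^{k^2}.
\]
So Lemma~\ref{lem:compare} gives Eq.~\eqref{eq:main2}.

Next take $\chi_0(s)=1-s/S$. Then
$\av{\sum_i\chi_0(s_i)}_t=(\Ex\,n(t)-1)/S$, and Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:n}
\frac1S\Big|\Ex\,n(t)-\sum_{k\in\mathbb Z}q^{k^2}\Big|\leq Kt^{-3/5}.
\end{equation}
We have $\phi=2(rn-M)/S$, so it remains to bound $M$. After time $T$,
\begin{equation}\label{eq:last}
\dot M=-Sh(l_1)\leq-\kappa SM .
\end{equation}
We distinguish the events $T>t/2$ and $T\leq t/2$. Since $M$ is non-increasing
and $S>2r$, we obtain
\[
S^{-1}\Ex\,M(t)\leq\av M_{t/2}+\frac rS\,e^{-\kappa St/2}\leq Kt^{-9/10}.
\]
Together with Eq.~\eqref{eq:n}, this gives Eq.~\eqref{eq:main1}.

The sum $\sum_{k\in\mathbb Z}q^{k^2}$ differs by at most $1$ from
$\int_{\mathbb R}q^{x^2}dx=2L/(\sigma\sqrt{\pi t})$, which gives
Eq.~\eqref{eq:main3}. Letting $t\to\infty$ in Eq.~\eqref{eq:main2} shows that
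$T$ is almost surely finite. Eq.~\eqref{eq:last} then gives $l_1(t)\to r$, and
hence $\phi(t)\to r/L$. \qed

\end{document}
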